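\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\T}{\mathsf{T}}

\title{The plateau of the moments of the spectral form factor\\ in SYK and sparse SYK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of the spectral form factor test how far a chaotic system imitates a random
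matrix. We study their late time limit, the plateau, in the interacting SYK model. For even
$q\ge4$ and even $N\ge 4q+2$, we prove that the $k$th moment converges to exactly its random
matrix value whenever $k<2^{N/2-3}$. The plateau moments are therefore Gaussian for
$k\ll 2^{N/4}$ and stop being Gaussian on that scale, whereas Legramandi and Talwar predicted
the polynomial scale $N^{q/2-1}$ for the ramp. We then fix $q$ and keep each coupling with
probability $p$, where $N^{-c}\le p\le p_0<1$ and $c=c(q)>0$ is small. In this sparse model we
prove that the plateau has a sharp transition at
$k_c=\binom Nq\log\frac1{1-p}\big/\log 2^{N/2}$. A constant factor below $k_c$ it equals the
random matrix value up to an exponentially small relative error. A constant factor above $k_c$
it is exponentially larger, at a rate that we compute. Both results take the late time limit
first. We do not prove the corresponding statements on the ramp.
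\end{abstract}

\tableofcontents

\section{Introduction}

A chaotic quantum system is expected to share its fine spectral statistics with a random matrix
of the same symmetry class. One test of this is the spectral form factor $|Z(\ii T)|^2$, where
$Z(\ii T)=\Tr e^{-\ii TH}$. Its average decays, rises along a ramp and settles on a plateau
\cite{Cotler}. A single sample fluctuates strongly about the average, and the moments
$\langle|Z(\ii T)|^{2k}\rangle$ measure these fluctuations. This paper asks up to which order
$k$ the Sachdev--Ye--Kitaev (SYK) model reproduces the plateau moments of random matrix theory
(RMT).

Throughout, $N$ and $q\ge4$ are even, $L=2^{N/2}$ and $M=\binom Nq$. The Majorana operators
$\psi_1,\dots,\psi_N$ act on $\C^L$ and are normalised by $\psi_i^2=1$. For a set
$U=\{i_1<\dots<i_{2r}\}$ put $\Psi_U=\ii^r\psi_{i_1}\cdots\psi_{i_{2r}}$. These \emph{strings}
are Hermitian, square to one, and satisfy $\Psi_U\Psi_V=(-1)^{|U\cap V|}\Psi_V\Psi_U$. The
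Hamiltonian is
\begin{equation}\label{eq:H}
H=\sum_{e\in\cG}x_e\Psi_e ,
\end{equation}
where the $x_e$ are independent centred Gaussians with a common positive variance. The
hypergraph $\cG$ contains each $q$-subset of $[N]$ as an edge independently with probability
$p$. The SYK model is the case $p=1$, and $p<1$ is the sparse model of \cite{Xu,GJRV}. Brackets
average over both $x$ and $\cG$.

Legramandi and Talwar \cite{LT} expanded around products of the saddle points of Saad, Shenker
and Stanford \cite{SSS}. For $p=1$ and times on the ramp they obtained
\begin{equation}\label{eq:LT}
\frac{\langle|Z(\ii T)|^{2k}\rangle}{\langle|Z(\ii T)|^2\rangle^k}
=g_k\Big[1+\frac{k(k-1)}4\frac{q!}{N^q}T^2|\overline\Delta_E|^2+\dots\Big],
\qquad
g_k=\begin{cases}k!&q\equiv0\bmod4,\\(2k-1)!!&q\equiv2\bmod4.\end{cases}
\end{equation}
Here $g_k$ is the Gaussian value, and $\overline\Delta_E$ is an energy difference that they do
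not evaluate. They conclude that SYK follows RMT only for $k\ll N^{q/2-1}$. From numerics in
the sparse model, they also propose that the breakdown is governed by the number of random
parameters. The expansion \eqref{eq:LT} is formal, and its saddle points do not reach the
plateau.

For the plateau, the known formulas are conditional. The long time average in \cite{LT} keeps
only those resonances $E_{i_1}+\dots+E_{i_k}=E_{j_1}+\dots+E_{j_k}$ between energy levels that
hold trivially. Campos Venuti, Odavi\'c and Hamma \cite{COH} give the exact plateau moments
under the hypothesis that there are no others, and check the result numerically for SYK. The
hypothesis is not automatic: SYK has exponentially many levels but, at fixed $q$, polynomially
many parameters, and the hypothesis is false for $q=2$. The closest unconditional result we know
is due to He \cite[Lemma 3.1]{He}. Almost surely the levels have multiplicity at most two, and
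they are simple if $q\equiv2\bmod4$. This settles $k=1$ except in the \emph{orthogonal class},
$q\equiv0\bmod4$ and $N\equiv0\bmod8$. The local law of Benigni and Cipolloni \cite{BC} concerns
much earlier times. For the moments in RMT itself, see \cite{Altland}.

We study
\[
\cP_k=\lim_{T\to\infty}\langle|Z(\ii T)|^{2k}\rangle ,
\]
which exists by Lemma~\ref{lem:count}. As reviewed in appendix~\ref{app:rmt}, the value of this
limit for a random matrix with the symmetries of SYK is
\begin{equation}\label{eq:R}
R_k=R_k(N)=g_k\,(\nu L)^k\,w_k(L_*),\qquad
w_k(D)=\frac{k!}{D^k}\sum_{k_1+\dots+k_D=k}\frac1{(k_1!\cdots k_D!)^2}.
\end{equation}
Here $(\nu,L_*)=(1,L)$ in the orthogonal class, $(\nu,L_*)=(2,L/2)$ in the other cases with
$q\equiv0\bmod4$, and $(\nu,L_*)=(1,L/2)$ for $q\equiv2\bmod4$.

\begin{theorem}\label{thm:dense}
Let $p=1$, and let $q\ge4$ and $N\ge4q+2$ be even. Then $\cP_k=R_k$ for all $1\le k<L/8$. In
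particular, for these $k$,
\begin{equation}\label{eq:exact}
\cP_k/\cP_1^k=g_k\,w_k(L_*).
\end{equation}
\end{theorem}

As $D\to\infty$,
\begin{equation}\label{eq:w}
w_k(D)=\begin{cases}
1-\dfrac{k(k-1)}{4D}+O(D^{-2})&\text{for fixed }k,\\[2mm]
e^{-\kappa^2/4}+o(1)&\text{if }k/\sqrt D\to\kappa\in[0,\infty).
\end{cases}
\end{equation}
So \eqref{eq:exact} is an exact, finite $N$ counterpart of \eqref{eq:LT} on the plateau. The
first correction is again proportional to $k(k-1)$, but it is negative and exponentially small.
The Gaussian range is $k\ll2^{N/4}$, and this is sharp. For $q=4$, $N=18$ and $k=6$, the ratio
\eqref{eq:exact} is about $699$ instead of $720$, in line with the plateau below $k!$ seen in the
numerics of \cite{LT}. The case $k=1$ shows that the spectrum in the orthogonal class is almost
surely simple when $N\ge4q+2$.

Our second result turns the proposed criterion based on the number of random parameters into a
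sharp threshold for the plateau.

\begin{theorem}\label{thm:sparse}
Fix an even $q\ge4$ and $p_0<1$, and let $c=\frac18\binom{4q+4}q^{-1}$. Let $N\to\infty$ through
even integers, with $N^{-c}\le p\le p_0$. Put
\[
\Lambda=M\log\frac1{1-p},\qquad k_c=\frac{\Lambda}{\log L}.
\]
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1)$. For all large $N$ and all $1\le k\le(1-\delta)k_c$,
\[
1\le \cP_k/R_k\le1+4e^{-\delta q\Lambda/(2N)}.
\]
\item[(b)] If $k/k_c\to\kappa\in[1,\infty)$, then $\log(\cP_k/R_k)=(\kappa-1+o(1))\Lambda$.
\end{enumerate}
\end{theorem}

For small $p$ we have $\Lambda\sim pM$. The critical order is then the number of random
parameters divided by the logarithm of the Hilbert space dimension, which is of order
$pN^{q-1}$. Below it, the plateau has no correction at any order in $1/(pM)$. The lower bound in
(b) comes from the single sample with no couplings at all. The work lies in showing that no
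other family of samples spoils the moments sooner.

The proofs regard the levels as algebraic functions of the couplings. It is classical that a
large Galois group excludes linear relations between the roots of a polynomial \cite{Girstmair}.
It is also standard that a generic spectral property can be checked at special couplings, as is
done for SYK-type Hamiltonians in \cite{HH,He}. Our main tool is a criterion under which the
Galois group stays as large as possible when a qubit is added.

Section~\ref{sec:qubits} develops this criterion for qubit Hamiltonians.
Section~\ref{sec:syk} applies it to SYK and proves Theorem~\ref{thm:dense}.
Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}, and section~\ref{sec:disc} discusses
what remains open. The random matrix values are derived in appendix~\ref{app:rmt}, and two
estimates on the random hypergraph are proved in appendix~\ref{app:graph}.

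\section{Qubit Hamiltonians}\label{sec:qubits}

We begin in a setting without the antiunitary symmetry of SYK. We reduce the plateau to a count
of resonances, show how to enlarge a system without creating any, and apply this to Hamiltonians
made of $X$ strings and $Z$ strings.

\subsection{The plateau counts resonances}

A \emph{pencil} is a matrix $h(x)=\sum_ax_aO_a$, whose \emph{terms} $O_a$ are fixed Hermitian
$D\times D$ matrices and whose couplings $x_a$ are indeterminates. Signs of terms can be absorbed
into the couplings. The \emph{levels} $E_1,\dots,E_D$ are the roots of the characteristic
polynomial in an algebraic closure of $\C(x)$, listed with multiplicity. Let $m_k(h)$ be the
number of $(i_1,\dots,i_k,j_1,\dots,j_k)\in[D]^{2k}$ with $\sum_aE_{i_a}=\sum_aE_{j_a}$.

\begin{lemma}\label{lem:count}
For independent, identically distributed centred Gaussian couplings,
$\langle|\Tr e^{-\ii Th}|^{2k}\rangle\to m_k(h)$ as $T\to\infty$. Adding terms to $h$ cannot
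increase $m_k(h)$.
\end{lemma}

\begin{proof}
We have $|\Tr e^{-\ii Th}|^{2k}=\Tr e^{-\ii T\widehat h}$, where
$\widehat h=\sum_{a\le k}h^{(a)}-\sum_{a>k}h^{(a)}$ acts on $(\C^D)^{\otimes2k}$. Zero is a root
of multiplicity $m_k(h)$ of the characteristic polynomial of $\widehat h$ over $\C(x)$. So at
every real $x$ its multiplicity is at least $m_k(h)$, with equality outside the zero set of a
nonzero polynomial. Setting some couplings to zero gives the second claim. For the first,
condition on $x/|x|$. The radius $|x|$ has a density, so by the Riemann--Lebesgue lemma the
contribution of each nonzero eigenvalue tends to zero. Now use dominated convergence.
\end{proof}

A related statement is \cite[Theorem 1]{COH}. We write $m_k(\cG)$ for the resonance count of
\eqref{eq:H}, so that $\cP_k=\E\,m_k(\cG)$.

\subsection{Galois groups}

The \emph{group} of a pencil with distinct levels is the Galois group of its characteristic
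polynomial over $\C(x)$, acting on the levels. The pencil is \emph{full} if $D\ge4$, its levels
are distinct, and its group is $\Sym_D$. We use four elementary facts.

\medskip\noindent
\textbf{(F1) Relations.} Suppose that the levels are distinct and form one or two blocks of size
$D\ge4$, and that the group contains the alternating group of each block. Then in any relation
$\sum n_\alpha E_\alpha=0$ with complex coefficients, $n$ is constant on each block. Otherwise,
subtracting the image of $n$ under a suitable 3-cycle gives a nonzero relation that is supported
on one block and has sum zero. The standard representation of $\Alt_D$ is irreducible, so every
such vector is then a relation, and the levels in that block coincide.

\medskip\noindent
\textbf{(F2) Perturbation.} Let $h(x)$ and $h'(s)$ be pencils in separate couplings, and put
$\mathbb K=\C(x,s)$. Suppose that the compression of $h'(s)$ to each eigenspace of $h$ has
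distinct eigenvalues. By first order perturbation theory and Hensel's lemma, the levels of
$h(x)+h'(\epsilon s)$ are distinct series
$E+\epsilon E^{(1)}+\dots\in\overline{\mathbb K}[[\epsilon]]$. Here $E$ is a level of $h$ and
$E^{(1)}$ is an eigenvalue of the corresponding compression. Automorphisms of
$\overline{\mathbb K}$ over $\mathbb K$ act on the coefficients, and they fix $x$ and
$\epsilon s$. So every permutation of the pairs $(E,E^{(1)})$ that they induce lies in the group
of $h+h'$. In particular, adding terms to a pencil with distinct levels keeps the levels distinct
and can only enlarge the group.

\medskip\noindent
\textbf{(F3) Degree.} In the setting of (F2), consider a homogeneous polynomial of degree $r$ in
the levels of $h+h'$ that is invariant under the group. It is rational in $(x,s)$ and integral
over $\C[x,s]$, so it is a polynomial in $(x,s)$. Its degree is at most $r$, because the levels
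grow at most linearly. If it is $O(\epsilon^r)$ after $s\mapsto\epsilon s$, it is therefore
independent of $x$.

\medskip\noindent
\textbf{(F4) Diagonals.} If $h$ has distinct levels, let
$\pi_i=\prod_{j\ne i}(h-E_j)/(E_i-E_j)$ be its spectral projectors. The \emph{diagonal} of a
constant matrix $O$ is the vector $(\Tr\pi_iO)_i$. The group permutes its entries in the same way
as the levels. So if $h$ is full, a nonzero diagonal has no zero entry. By Vandermonde's
determinant, diagonals are linearly independent over $\overline{\C(x)}$ exactly when the
corresponding sequences $(\Tr Oh^n)_{n\ge0}$ are. This means that some polynomial minor is
nonzero. Independence, and in particular nonvanishing, can thus be checked at any one point where
the spectrum is simple, and it survives the addition of terms.

\subsection{Doubling the dimension}

\begin{lemma}\label{lem:qubit}
Let $h$ be full, let $O,O'$ be Hermitian with linearly independent diagonals, and let
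$\sigma,\sigma'$ be anticommuting Pauli matrices. Then the pencil
$h\otimes1+s\,O\otimes\sigma+t\,O'\otimes\sigma'$ is full.
\end{lemma}

\begin{proof}
Let $(a_i)$ and $(b_i)$ be the two diagonals. Their entries are nonzero, and the ratios $a_i/b_i$
are not all equal. By double transitivity the ratios are pairwise distinct. If two were opposite,
then any two would be, which is impossible for $D\ge3$. Hence the forms
\[
Q_i=a_i^2s^2+b_i^2t^2
\]
are squarefree and pairwise coprime as polynomials in $s,t$ over the splitting field of $h$.

By (F2) the new levels are $E_i^\pm=E_i\pm\epsilon\sqrt{Q_i}+O(\epsilon^2)$. No nonempty product
of distinct $Q_i$ is a square, so the signs of the square roots can be changed independently. The
new group $G$ thus contains each transposition $(E_i^+\,E_i^-)$. It also has a subgroup that
preserves the pairing and induces $\Sym_D$ on the pairs.

Call two levels equivalent if they are equal or their transposition lies in $G$. This is a
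$G$-invariant equivalence relation, and its classes are unions of pairs. So either there is one
class and $G=\Sym_{2D}$, or the classes are the pairs. In the second case, (F3) applies to
$\sum_i(E_i^+-E_i^-)^{2r}$ and shows that $\sum_iQ_i^r$ is independent of $x$ for every $r$. Then
all $a_i^2$ and $b_i^2$ are complex constants. By transitivity they do not depend on $i$, which
contradicts coprimality.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $h$ be full with $D\ge5$, and let $O$ be Hermitian and traceless with nonzero diagonal. Then
$(h+sO)\oplus(h-sO)$ has distinct levels, and its group contains $\Alt_D\times\Alt_D$.
\end{lemma}

\begin{proof}
The levels are $E_i^\pm=E_i\pm\epsilon sa_i+O(\epsilon^2)$, where $(a_i)$ is the diagonal of $O$.
By (F2) they are distinct, and the group $G\subset\Sym_D\times\Sym_D$ contains the diagonal
subgroup. Suppose it equals that subgroup. Then (F3), applied to $\sum_i(E_i^+-E_i^-)^r$, shows
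that the $a_i$ are constants. They are then equal, and they vanish because $\Tr O=0$. This is a
contradiction. So $G$ contains some $(g,1)$ with $g\ne1$. Its conjugates generate a group
containing $\Alt_D\times1$, and the diagonal subgroup then supplies $1\times\Alt_D$.
\end{proof}

\subsection{$X$ strings and $Z$ strings}

For $a,b\in\F_2^m$ write $Z^a=\prod_iZ_i^{a_i}$ and $X^b=\prod_iX_i^{b_i}$. Given sets
$\cZ,\cX\subset\F_2^m\setminus\{0\}$, their \emph{frustration graph} (see for example \cite{CF})
is the bipartite graph joining $a\in\cZ$ to $b\in\cX$ when $a\cdot b=1$. A \emph{triangle} is a
triple of elements of $\cZ$ with sum zero.

\begin{proposition}\label{prop:XZ}
Suppose that $\cZ$ and $\cX$ both span $\F_2^m$, that their frustration graph is connected, and
that $\cZ$ contains a triangle. Then $\sum_{a\in\cZ}x_aZ^a+\sum_{b\in\cX}y_bX^b$ is full.
\end{proposition}

\begin{proof}
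We grow subsets $\cZ'\subset\cZ$ and $\cX'\subset\cX$ with the following properties. Their spans
$\mathcal V$ and $\mathcal W$ are dual under the dot product, so their terms generate a full
matrix algebra. The set $\cX'$ is independent, and the only relation in $\cZ'$ is the triangle.
Their frustration graph is connected. Finally, their pencil $h$ is full in that algebra. By (F2)
it is enough to reach $\mathcal V=\F_2^m$.

\emph{The first two qubits.} Take the triangle, together with two elements of $\cX$ whose
restrictions to its span are independent. The frustration graph is a path. In a suitable basis
$h=\operatorname{diag}(\mu_1,\dots,\mu_4)+y_1X_1+y_2X_2$, where the $\mu_i$ are free apart from
$\sum\mu_i=0$. Label the levels by their values $\mu_i$ at $y=0$. At $y_2=0$ the matrix has two
blocks, with discriminants $(\mu_1-\mu_2)^2+4y_1^2$ and $(\mu_3-\mu_4)^2+4y_1^2$. Monodromy around
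their zeros gives the transpositions $(12)$ and $(34)$. In the same way $y_1=0$ gives $(13)$.
These generate $\Sym_4$.

\emph{Choosing two more terms.} Suppose $\mathcal V\ne\F_2^m$. For $a\in\cZ$ and $b\in\cX$ write
\[
a=\alpha+\bar a\in\mathcal V\oplus\mathcal W^\perp,\qquad
b=\beta+\bar b\in\mathcal W\oplus\mathcal V^\perp ,
\]
and call $\alpha,\beta$ the tails. A term has a nonzero tail exactly when it has a neighbour in
$\cZ'\cup\cX'$. We want $a,b$ with $\bar a\cdot\bar b=1$ and $(\alpha,\beta)\ne(0,0)$. If all tails
are nonzero, such a pair exists, because the $\bar a$ and the $\bar b$ span dual nonzero spaces.
Otherwise, connectivity gives an edge between a term with zero tail and a term with nonzero tail,
and for this edge $\bar a\cdot\bar b=a\cdot b=1$. In both cases, adding $a$ and $b$ preserves the
first three properties. The operators $Z^{\bar a}$ and $X^{\bar b}$ form a new qubit, and the new
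terms are $Z^\alpha\otimes Z$ and $X^\beta\otimes X$. By Lemma~\ref{lem:qubit}, it remains to show
that $Z^\alpha$ and $X^\beta$ have independent diagonals for $h$.

\emph{Independence.} Let $S\subset\cZ'$ be the smallest subset with sum $\alpha$. It is unique,
because the two subsets with this sum have sizes of opposite parity. Let $S'\subset\cX'$ be the
subset with sum $\beta$, and let $\tr$ be the normalised trace. The sequence $\tr Z^\alpha h^n$
first becomes nonzero at $n=|S|$, with value $|S|!\,x^S$, where $x^S=\prod_{a'\in S}x_{a'}$. The
same holds for $X^\beta$ and $S'$. If the sequences are proportional, then $|S|=|S'|=j\ge1$ and
\begin{equation}\label{eq:prop}
y^{S'}\tr Z^\alpha h^n=x^S\tr X^\beta h^n\qquad\text{for all }n.
\end{equation}

Take $n=j+1$. In a word contributing to the right side, the number of $X$ letters is at least $j$
and has the parity of $j$. This leaves a single $Z$ letter, so the right side vanishes. If $S$
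met the triangle, it would contain exactly one of its elements, and exchanging that element for
the other two would make the left side nonzero. So $S$ avoids the triangle.

Now take $n=j+2$ and $a'\in\cZ'\setminus S$, and compare the coefficients of $x^Sy^{S'}x_{a'}^2$
in \eqref{eq:prop}. On the left the coefficient is $(j+2)!/2$. On the right it is a sum of
$(j+2)!/2$ signs. If $a'$ had a neighbour $b'\in S'$, a word beginning $a',b',a'$ would contribute
$-1$. So $a'$ has no neighbour in $S'$. Symmetrically, no element of $\cX'\setminus S'$ has a
neighbour in $S$. Thus no edge leaves the nonempty set $S\cup S'$, although this set avoids the
triangle. This contradicts connectivity.
\end{proof}

\section{The SYK model}\label{sec:syk}

In SYK the antiunitary symmetry prevents the Hamiltonian from being full at every size. We get
around this by freezing two fermions, so that the symmetry exchanges two sectors and places no
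constraint on either one. The other fermions are then added two at a time. We work with a general
hypergraph $\cG$, since this is needed in section~\ref{sec:sparse}.

\subsection{Chains and frames}

A \emph{clique} is a vertex set all of whose $q$-subsets are edges. Fix two vertices $u,v$. A
\emph{chain} is a sequence $A_0\subset A_1\subset\dots\subset A_n$ of subsets of
$[N]\setminus\{u,v\}$, with $n\ge1$, $|A_0|=2q-1$ and $A_j=A_{j-1}\sqcup\{a_j,b_j\}$. We require
that $A_1\cup\{u,v\}$ is a clique, and that for each $j\ge2$ there are edges
\begin{equation}\label{eq:step}
V\cup\{a_j\},\qquad V'\cup\{b_j\},\qquad V''\cup\{a_j,b_j\},
\qquad\text{with }V,V',V''\subset A_{j-2}.
\end{equation}
For $j=1$ the clique supplies three such edges with $V,V',V''\subset A_0$. A \emph{frame} is a
chain together with a set $B$ of $2q-1$ further vertices, such that $A_1\cup B\cup\{u,v\}$ is a
clique. This clique has $4q+2$ vertices. The frame \emph{covers} the set $A_n\cup B\cup\{u,v\}$,
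which has even size.

\begin{proposition}\label{prop:frame}
If $\cG$ has a frame covering $[N]$, then $m_k(\cG)=R_k$ for all $1\le k<L/8$.
\end{proposition}

The complete hypergraph has such a frame when $N\ge4q+2$, so this proves
Theorem~\ref{thm:dense}. Every hypergraph satisfies $m_k(\cG)\ge R_k$ by appendix~\ref{app:rmt}.
By Lemma~\ref{lem:count}, it is therefore enough to find a subset of the edges whose resonance
count is $R_k$.

For a set $A\subset[N]\setminus\{u,v\}$ of odd size, the strings $\Psi_U$ with $U\subset A$ span a
full matrix algebra $\cA_A$ of size $2^{(|A|-1)/2}$. Let $h_A$ be the pencil in $\cA_A$ whose terms
are the $\Psi_U$ with $U\subset A$ and either $U\in\cG$ or $U\cup\{u,v\}\in\cG$. Call $A$
\emph{good} if $h_A$ is full and every string in $\cA_A$ has nonzero diagonal.

\begin{lemma}\label{lem:clique}
If $|A|=2m+1\ge2q-1$ and $A\cup\{u,v\}$ is a clique, then $A$ is good.
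\end{lemma}

\begin{proof}
Label $A$ by $0,\dots,2m$. The strings $\Psi_{\{2j-1,2j\}}$, $1\le j\le m$, commute with each
other, and so do the strings $\Psi_{\{2j-2,2j-1\}}$. The commutation matrix between the two
families is unitriangular. We may thus identify the first family with $Z_1,\dots,Z_m$ and the second
with a basis of $X$ strings. Any product of $q/2$ or $q/2-1$ members of one family is a term of
$h_A$. These products define spanning sets $\cZ$ and $\cX$. One of the two weights is an even
number $2r\ge2$. Since $3r\le m$, the pairwise unions of three disjoint $r$-sets form a triangle in
$\cZ$.

To check connectivity, note that a minimal linear relation in $\cZ$ lies in one component of the
frustration graph. Indeed, the partial sum over a component is orthogonal to all of $\cX$, so it
vanishes. Given $I\subset[m]$ of size $q/2-1$ and $i\notin I$, choose another set $I'\not\ni i$ of
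the same size. Then $I$, $I\cup\{i\}$, $I'$, $I'\cup\{i\}$ form a minimal relation. So $I$ and
$I\cup\{i\}$ lie in the same component, and hence all of $\cZ$ does. Every element of $\cX$ has a
neighbour in $\cZ$. By Proposition~\ref{prop:XZ} and (F2), $h_A$ is full.

Finally, given an even set $U\subset A$, choose the labelling so that $\Psi_U$ is a $Z$ string, up
to sign. Keep only the commuting terms $\cZ$, as in \cite{He}. Their generic combination has simple
spectrum, and the diagonal entries of $\Psi_U$ are $\pm1$. Now use (F4).
\end{proof}

\begin{lemma}\label{lem:chain}
Every set in a chain is good.
\end{lemma}

\begin{proof}
The strings $\Psi_{A_{j-1}\cup\{a_j\}}$, $\Psi_{A_{j-1}\cup\{b_j\}}$ and $\Psi_{\{a_j,b_j\}}$
anticommute with each other and commute with $\cA_{A_{j-1}}$. Up to signs they are the Pauli
matrices $\sigma_1,\sigma_2,\sigma_3$ in $\cA_{A_j}=\cA_{A_{j-1}}\otimes M_2(\C)$. The edges
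\eqref{eq:step} give the terms
\begin{equation}\label{eq:three}
\Psi_{A_{j-1}\setminus V}\otimes\sigma_1,\qquad
\Psi_{A_{j-1}\setminus V'}\otimes\sigma_2,\qquad \Psi_{V''}\otimes\sigma_3 .
\end{equation}

Suppose $j\ge1$ and $A_{j-1}$ is good. Take generic real couplings for $h_{A_{j-1}}$, and add
$\epsilon$ times the sum of the terms \eqref{eq:three}. For small $\epsilon>0$ the spectrum is
simple. As $\epsilon\to0$, the projectors tend to
$\pi_i\otimes\frac12(1\pm\vec n_i\cdot\vec\sigma)$, where the unit vector $\vec n_i$ has no zero
component. For a string $O\in\cA_{A_{j-1}}$ with diagonal $(o_i)$, the diagonal entries of
$O\otimes1$ tend to $o_i$, and those of $O\otimes\sigma_\mu$ tend to $\pm o_in_i^\mu$. By (F4), two
statements follow for $h_{A_j}$:
\begin{enumerate}
\item[(i)] every string in $\cA_{A_j}$ has nonzero diagonal;
\item[(ii)] $O\otimes\sigma_3$ and $O'\otimes1$ have independent diagonals, for all strings
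$O,O'\in\cA_{A_{j-1}}$.
\end{enumerate}

The sets $A_0$ and $A_1$ are good by Lemma~\ref{lem:clique}. Let $j\ge2$, and suppose that $A_{j-2}$
and $A_{j-1}$ are good. Since $V,V''\subset A_{j-2}$, in the factorisation of step $j-1$ the string
$\Psi_{A_{j-1}\setminus V}$ has the form $\pm O\otimes\sigma_3$, and $\Psi_{V''}$ has the form
$O'\otimes1$. Their diagonals are independent by (ii). Lemma~\ref{lem:qubit}, applied to the first
and third terms in \eqref{eq:three}, and (F2) show that $h_{A_j}$ is full. With (i), $A_j$ is good.
\end{proof}

\subsection{Freezing two fermions}

Let a frame cover $[N]$, and let $H_0$ be the pencil of all edges that contain both or neither of
$u,v$. It commutes with $z=\Psi_{\{u,v\}}$ and with the fermion parity $F=\Psi_{[N]}$. Each of the
four joint eigenspaces has dimension $D=L/4$.

Choose $b\in B$, and extend the chain by splitting $B\setminus\{b\}$ into pairs. The clique supplies
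the edges \eqref{eq:step} with $V,V',V''\subset A_0$. By Lemma~\ref{lem:chain}, the set
$A^*=[N]\setminus\{u,v,b\}$ is good. Each joint eigenspace is the irreducible module of $\cA_{A^*}$.
For a $(q-1)$-set $V\subset A_0$, the edge $V\cup\{b\}$ gives the term
$\pm zF\,\Psi_{A^*\setminus V}$. So on $z=1$, a subset of the terms of $H_0$ forms the pencil
\[
(h_{A^*}+s\Psi_{A^*\setminus V})\oplus(h_{A^*}-s\Psi_{A^*\setminus V}).
\]
By Lemma~\ref{lem:blocks} and (F2), the $2D$ levels $E_\alpha$ of $H_0$ on $z=1$ are distinct. Their
group contains $\Alt_D\times\Alt_D$, with one factor for each value of $F$. By (F1),
\begin{equation}\label{eq:norel}
n\in\mathbb Z^{2D},\quad\sum_\alpha n_\alpha E_\alpha=0,\quad\sum_\alpha|n_\alpha|<D
\qquad\Longrightarrow\qquad n=0 .
\end{equation}

By \eqref{eq:theta}, the levels on $z=-1$ are $(-1)^{q/2}E_\alpha$. For $2k<D$, equation
\eqref{eq:norel} shows that the only resonances of $H_0$ are those forced by this pairing. Outside
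the orthogonal class their number is $R_k$, as computed in appendix~\ref{app:rmt}. This proves
Proposition~\ref{prop:frame} in those cases.

\subsection{The orthogonal class}

Now let $q\equiv0\bmod4$ and $N\equiv0\bmod8$. The double degeneracy of $H_0$ is not forced by a
symmetry of $H$, and we have to lift it. Take the $\psi_i$ real and symmetric, so that
$\Psi_U^\T=(-1)^{|U|/2}\Psi_U$. If $\Pi_\alpha$ is the projector for $E_\alpha$ on $z=1$, then
$\Pi_\alpha^\T$ is the projector for $E_\alpha$ on $z=-1$.

Add one term $tP$, where $P=\Psi_e$ and the edge $e$ contains $u$ but not $v$. It anticommutes with
$z$ and commutes with $F$. Its compression to the eigenspace of $E_\alpha$ has eigenvalues
$\pm\sqrt{\rho_\alpha}$, where
\[
\rho_\alpha=\Tr(\Pi_\alpha P\,\Pi_\alpha^\T P).
\]
At real couplings $\rho_\alpha=|\phi_\alpha^\T P\phi_\alpha|^2$, where $\phi_\alpha$ is the unit
eigenvector with $z=1$.

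\begin{lemma}\label{lem:split}
For a suitable edge $e$, there is no relation $\sum n_\alpha\sqrt{\rho_\alpha}=0$ with integer
coefficients of which at least one and at most $D-2$ are nonzero.
\end{lemma}

\begin{proof}
\emph{Choice of the edge.} Put $A=A_n$. Both $A$ and $B$ are good, and each of the two blocks with
$z=1$ is the irreducible module of $\cA_A\otimes\cA_B$. On a block, the bilinear form
$\omega(\phi,\phi')=\phi^\T P\phi'$ is symmetric. It is nondegenerate, because $P\bar\phi$ lies in
the same block as $\phi$. Its adjoint map $O\mapsto PO^\T P$ preserves both $\cA_A$ and $\cA_B$. An
anti-involution of a complex matrix algebra is the adjoint map of a nondegenerate form, which is
unique up to scale and is symmetric or alternating. Hence $\omega$ is a nonzero multiple of
$\omega_A\otimes\omega_B$, where the two factors have the same type and do not depend on the block.

Take $e\subset\{u\}\cup A_1\cup B$. Changing $e\cap B$ from the empty set to a two-element set $W$
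replaces $\omega_B$ by $\omega_B(\cdot,\Psi_W\,\cdot)$. This reverses its type, since
$\Psi_W^\T=-\Psi_W$. So we can choose $e$ such that $\omega_A$ and $\omega_B$ are both alternating.

\emph{A single level crossing.} Choose $U\subset A_1$ and $U'\subset B$ with $|U|=2$ and $|U'|=q-2$.
Then $\Psi_U\otimes\Psi_{U'}$ is a term of $H_0$, up to sign. The string $\Psi_U$ anticommutes with
some term of $h_A$, so $\pi_i\Psi_U\pi_{i'}\ne0$ for some $i\ne i'$. By double transitivity this
holds for all $i\ne i'$. The same is true of $\Psi_{U'}$ and $h_B$. By (F1), the ratio of the gaps
of two different unordered pairs of levels of $h_A$ is not constant, and likewise for $h_B$.

Fix generic real couplings for $h_A$ and $h_B$. Write $\xi_i$ and $\xi'_j$ for their eigenvectors,
and $\theta_i$ and $\theta'_j$ for their eigenvalues. Choose indices with
$\omega_A(\xi_i,\xi_{i'})\ne0$ and $\omega_B(\xi'_j,\xi'_{j'})\ne0$. Necessarily $i\ne i'$ and
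$j\ne j'$. Choose the real number $\lambda\ne0$ for which
\[
\theta_i+\lambda\theta'_j=\theta_{i'}+\lambda\theta'_{j'} .
\]
This is the only degeneracy of $h_A\otimes1+\lambda\,1\otimes h_B$. A second one would equate a gap
ratio of $h_A$ to a gap ratio of $h_B$, at least one of them nonconstant. The two ratios depend on
separate couplings, so this fails generically.

Add $\epsilon\,\Psi_U\otimes\Psi_{U'}$. Its matrix element between the two crossing states is
nonzero, so for small $\epsilon>0$ each block has simple spectrum. As $\epsilon\to0$, two
eigenvectors in each block tend to vectors $c_1\,\xi_i\otimes\xi'_j+c_2\,\xi_{i'}\otimes\xi'_{j'}$
with $c_1c_2\ne0$. Call these the crossing levels. For them, $\omega(\phi,\phi)$ tends to a nonzero
multiple of
\[
2c_1c_2\,\omega_A(\xi_i,\xi_{i'})\,\omega_B(\xi'_j,\xi'_{j'})\ne0 .
\]
All other eigenvectors tend to product vectors, on which $\omega(\phi,\phi)=0$. So in each block,
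$\rho_\alpha$ has a positive limit for exactly two levels and tends to zero for the rest.

\emph{Conclusion.} Suppose there is a relation as in the statement. The product of
$\sum_\alpha\pm n_\alpha\sqrt{\rho_\alpha}$ over all choices of signs is a polynomial in the
$\rho_\alpha$. It vanishes, and so do its Galois conjugates. Each $\rho_\alpha$ is a polynomial in
the couplings, the levels, and the inverse gaps within its own block. So these identities can be
evaluated at the points just constructed, and the labelling of the eigenvalues there can be changed
by any element of $\Alt_D\times\Alt_D$. Since the support of $n$ has between $1$ and $D-2$ elements,
we can arrange that it contains exactly one of the four crossing levels. For small $\epsilon$ that
term exceeds all the others together, so no factor of the product vanishes. This is a contradiction.
\end{proof}

In particular every $\rho_\alpha$ is nonzero, and the levels of $H_0+tP$ are
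$E_\alpha^\pm=E_\alpha\pm t\sqrt{\rho_\alpha}+O(t^2)$. A resonance of order $k$ gives an integer
relation $\sum(n_\alpha^+E_\alpha^++n_\alpha^-E_\alpha^-)=0$ with
$\sum(|n_\alpha^+|+|n_\alpha^-|)\le2k<D$. At order $t^0$, equation \eqref{eq:norel} gives
$n^-=-n^+$. So $n^+$ has at most $k\le D-2$ nonzero entries. At order $t$, Lemma~\ref{lem:split}
gives $n^+=0$. All resonances are therefore trivial, and $m_k=R_k$. This completes the proofs of
Proposition~\ref{prop:frame} and Theorem~\ref{thm:dense}.

\section{Sparse SYK}\label{sec:sparse}

A typical sparse hypergraph has a frame covering every vertex. This is not enough for
Theorem~\ref{thm:sparse}, because a rare hypergraph can have as many as $L^{2k}$ resonances. We
weigh probability against resonances in two ways. The first bound is accurate only at exponential
order, but it applies to all hypergraphs. The second is precise for hypergraphs with few defective
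vertices. The assumptions of Theorem~\ref{thm:sparse} hold throughout, so $\Lambda\asymp pN^q$.

\subsection{Large defects}

Let $\ell=q\lceil\log^2N\rceil$. A \emph{tight path} is a sequence of $\ell$ distinct vertices in
which every $q$ consecutive vertices form an edge. Let $\tau=\tau(\cG)$ be the smallest fraction of
the vertices left uncovered by a family of vertex-disjoint tight paths.

\begin{lemma}\label{lem:paths}
Uniformly in $\cG$ and $k\le N^q$, we have $m_k(\cG)\le L^{k(1+\tau+o(1))}$.
\end{lemma}

\begin{proof}
Let $P_0,\dots,P_{\ell-q}$ be the terms of one tight path, in order, and put $f=q-1$. Then $P_i$ and
$P_j$ anticommute exactly when $|i-j|$ is odd and at most $f$. Keep all even indices, and keep the
odd indices $f$, $3f$ and $j\ge5f$. The resulting frustration graph is bipartite and connected.

Consider its adjacency matrix over $\F_2$, with even indices as rows and odd indices as columns. The
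rows $0$, $2f$ and $2f+2$ have supports $\{f\}$, $\{f,3f\}$ and $\{3f\}$, so they sum to zero. For
odd $j$ with $5f\le j\le\ell-q-f$, the last nonzero entry of column $j$ is in row $j+f$. These
columns are thus independent, and the rank is some $m\ge(\ell-7q)/2$.

Choose a nonsingular $m\times m$ submatrix. Each kept term is a product of chosen terms of its own
parity and an element that commutes with all kept terms. So in an irreducible representation of the
algebra they generate, the even and odd terms act as signed $Z$ strings and $X$ strings on $m$
qubits. After repeated terms are discarded, Proposition~\ref{prop:XZ} applies. By (F1), the two sides
of any resonance are then permutations of each other, so there are at most $k!\,2^{mk}$ resonances.

The normalised trace on $\C^L$ is a convex combination of the normalised traces in these
representations. By convexity and Lemma~\ref{lem:count}, one path has $m_k/L^{2k}\le k!\,2^{-mk}$.
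Since $\log k=o(\ell)$, this is at most $2^{-k\ell(1-o(1))/2}$. For vertex-disjoint paths, the
normalised trace of $e^{-\ii TH}$ is a product of independent factors. Multiply over
$(1-\tau)N/\ell$ paths and use the monotonicity in Lemma~\ref{lem:count}.
\end{proof}

The next estimate says that leaving a fraction $\tau$ of the vertices uncovered costs at least as
much as deleting a fraction $\tau$ of all possible edges. It is proved in appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
$\E\,e^{\tau\Lambda}\le e^{o(\Lambda)}$.
\end{lemma}

\subsection{Small defects}

Put $d=q\Lambda/N$, so that $e^{-d}$ is the probability that a given vertex is isolated. The next
lemma is proved in appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frames}
Fix $\delta\in(0,1)$. There is a constant $b_0>0$ such that, for all large $N$, there are an integer
$S=S(\cG)\ge0$ and an event $\mathcal E$ with the following properties.
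\begin{enumerate}
\item[(i)] $\PP(\mathcal E^c)\le e^{-b_0\Lambda}$.
\item[(ii)] $\PP(\mathcal E\cap\{S=s\})\le e^{-(1-\delta/2)sd}$ for all $s\ge1$.
\item[(iii)] On $\mathcal E$ we have $S\le N/4$, and some frame covers all but at most
$2\lceil S/2\rceil$ vertices.
\end{enumerate}
\end{lemma}

Let $k\le N^q$. On $\mathcal E\cap\{S=0\}$, Proposition~\ref{prop:frame} gives $m_k(\cG)=R_k$. On
$\mathcal E\cap\{S=s\}$ with $s\ge1$, keep only the edges inside the $N'$ covered vertices, and put
$L'=2^{N'/2}$. Every level of this smaller model is repeated $L/L'\le2^{\lceil s/2\rceil}$ times.
For large $N$ we have $k<L'/8$, and $R_k\ge\frac12g_kL^k$ by \eqref{eq:wbound}. Hence
\begin{equation}\label{eq:defect}
m_k(\cG)\le(L/L')^{2k}R_k(N')\le g_kL^k\,(2L/L')^k\le2\cdot4^{ks}R_k .
\end{equation}

\subsection{The transition}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) The lower bound holds for every $\cG$. For the upper bound, the condition
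$k\log L\le(1-\delta)\Lambda$ gives
\[
k\log4\le(1-\delta)\,4\Lambda/N\le(1-\delta)d ,
\]
because $q\ge4$. By \eqref{eq:defect} and Lemma~\ref{lem:frames},
\[
\E[m_k(\cG)\mathbf 1_{\mathcal E}]\le R_k\Big(1+2\sum_{s\ge1}e^{-\delta sd/2}\Big)
\le R_k\big(1+3e^{-\delta d/2}\big).
\]
On the complement we use Lemma~\ref{lem:paths}, H\"older's inequality and Lemma~\ref{lem:cover}:
\[
\E[m_k(\cG)\mathbf 1_{\mathcal E^c}]
\le L^ke^{o(\Lambda)}\big(\E\,e^{\tau\Lambda}\big)^{1-\delta}\,\PP(\mathcal E^c)^\delta
\le L^ke^{-(\delta b_0-o(1))\Lambda}.
\]
Since $d=o(\Lambda)$ and $L^k\le2R_k$, this is at most $R_ke^{-\delta d/2}$ for large $N$. Adding
the two bounds proves (a).

(b) Here $k\log L=(\kappa+o(1))\Lambda$ and $R_k=L^ke^{o(\Lambda)}$. The empty hypergraph has
probability $e^{-\Lambda}$, so
\begin{equation}\label{eq:empty}
\langle|Z(\ii T)|^{2k}\rangle\ge L^{2k}e^{-\Lambda}\qquad\text{for every }T.
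\end{equation}
This gives the lower bound. For the upper bound, $\tau\le1$ implies $\kappa\tau\le\kappa-1+\tau$.
Lemmas~\ref{lem:paths} and \ref{lem:cover} then give
$\cP_k\le L^ke^{o(\Lambda)}\,\E\,e^{\kappa\tau\Lambda}\le L^ke^{(\kappa-1+o(1))\Lambda}$.
\end{proof}

\section{Discussion}\label{sec:disc}

On the plateau, the small number of parameters in SYK leaves no trace in the moments of order
$k<L/8$. Randomness in the hypergraph does leave one. In the range of Theorem~\ref{thm:sparse} it
appears as a first order transition at $k_c$, where the dominant samples change abruptly.

These results do not contradict \eqref{eq:LT}, which concerns the ramp, and we have neither proved
nor disproved that formula. Our argument gives no rate of convergence in $T$, and the order of limits
matters. Let $p=1$, let the couplings have variance one, and let $MT\ge1$. With probability at least
$(3MT)^{-M}$, every $|x_e|$ is at most $1/(MT)$, and then $|Z(\ii T)|\ge L/2$. Thus
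\[
\langle|Z(\ii T)|^{2k}\rangle\ge(L/2)^{2k}(3MT)^{-M}.
\]
For fixed $q$ and $M\ll k\le\sqrt L$, the $k$th moment therefore cannot reach its plateau before
$\log T$ is of order $kN/M$. In the sparse model, \eqref{eq:empty} holds at all times, so it
constrains the high moments on the ramp as well.

The exponent $c$ in Theorem~\ref{thm:sparse} is small because a frame starts from a clique. We
expect the same threshold for much smaller $p$, perhaps whenever $pN^{q-1}\gg\log N$, but this would
need a different starting configuration. When $p$ is of order $N^{1-q}$, extra degeneracies are
visible numerically \cite{GJRV,OGP}, and our results do not apply.

\appendix

\section{The random matrix values}\label{app:rmt}

We recall the standard symmetry classification \cite{YLX,Cotler,LT}. There is an antiunitary operator
$\Theta$ that commutes with every $\psi_i$, so that
\begin{equation}\label{eq:theta}
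\Theta\Psi_U\Theta^{-1}=(-1)^{|U|/2}\Psi_U .
\end{equation}
If $N\equiv4\bmod8$, then $\Theta^2=-1$. If $N\equiv0\bmod8$, then $\Theta$ is complex conjugation in
a basis where the $\psi_i$ are real and symmetric.

Let $W_k(D)=k!\,D^kw_k(D)=\sum\binom k{k_1,\dots,k_D}^2$. It counts the pairs of words of length $k$
in $D$ letters that are permutations of each other. For any hypergraph, the symmetries force the
following resonances.
\begin{itemize}
\item If $q\equiv2\bmod4$, the spectrum consists of $L/2$ pairs $\pm E_\alpha$. The forced resonances
are the closed walks of length $2k$ in $\mathbb Z^{L/2}$. Their number is
$\sum(2k)!/\prod_jk_j!^2=\binom{2k}kW_k(L/2)$.
\item If $q\equiv0\bmod4$ and $N\not\equiv0\bmod8$, every level is doubled. For $N\equiv2,6$ this is
because $\Theta$ reverses $F$, and for $N\equiv4$ it is Kramers' theorem. There are $4^kW_k(L/2)$
forced resonances.
\item In the orthogonal class there are $W_k(L)$ forced resonances.
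\end{itemize}
In each case the count equals $R_k$ in \eqref{eq:R}. Hence $m_k(\cG)\ge R_k$ for all $\cG$. In the
corresponding Gaussian matrix ensemble, the $L_*$ independent levels have a joint density, so there
are no other resonances and the plateau is $R_k$.

If $k$ balls are thrown uniformly into $D$ boxes, with occupation numbers $k_j$, then
$w_k(D)=\E[1/\prod_jk_j!]$. In particular
\begin{equation}\label{eq:wbound}
1-\tbinom k2/D\le w_k(D)\le1 .
\end{equation}
For fixed $k$, exactly one collision occurs with probability $\binom k2/D+O(D^{-2})$ and has weight
$\frac12$, while further collisions have probability $O(D^{-2})$. If $k/\sqrt D\to\kappa$, the
probability of a triple occupation tends to zero, and the number of double occupations converges to a
Poisson variable with mean $\kappa^2/2$. These two observations give \eqref{eq:w}.

\section{Details on the random hypergraph}\label{app:graph}

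\subsection{Covering by tight paths}\label{app:cover}

We prove Lemma~\ref{lem:cover}. The argument is a variant of the usual construction of a path cover
from a regular partition, as in \cite{RRS}.

A \emph{box} is a product $U_1\times\dots\times U_q$ of disjoint vertex sets. Its \emph{mass} is
$\prod_i|U_i|/N^q$, and its edges are the edges with one vertex in each $U_i$. Call it \emph{dead} if
no tight path runs cyclically through $U_1,\dots,U_q$. A dead box has at most $\ell N^{q-1}$ edges.
To see this, repeatedly delete all edges of the box through any $(q-1)$-set that lies in fewer than
$\ell$ of them. At most $\ell N^{q-1}$ edges are deleted. If an edge survived, it could be extended
greedily to a tight path.

Fix $\gamma\in(0,1)$, and partition $[N]$ into $\lceil1/\gamma\rceil$ nearly equal parts. A
\emph{cell} is a box whose sides are $q$ different parts. The cells have total mass at least
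$1-q^2\gamma$, and this remains true when the partition is refined. Call a cell \emph{rich} if it
contains no dead box with sides $|U_i'|\ge\gamma|U_i|$. Call it \emph{mixed} if it is neither rich
nor dead.

If the mixed cells have mass more than $\gamma$, choose such a dead box in each, and refine the
partition by all their sides. The mass of the dead cells grows by at least $\gamma^{q+1}$. After at
most $\gamma^{-q-1}$ rounds, the mixed cells have mass at most $\gamma$. The number of parts is then
bounded in terms of $q$ and $\gamma$.

In each rich cell, of mass $\mu$ say, we now choose $\lfloor(1-\gamma)\mu N/\ell\rfloor$ tight paths,
keeping all chosen paths disjoint. The cells having a given part $U$ as a side have total mass at
most $q|U|/N$, and a path uses $\ell/q$ vertices of each side. So at least $\gamma|U|$ vertices of
$U$ always remain unused, and richness provides the next path. It follows that the rich cells have
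mass at most $1-\tau+\gamma+o(1)$. The dead cells therefore have mass at least $\tau-(q^2+3)\gamma$.

Fix $t\in[0,1]$. If $\tau\ge t$, the dead cells determine a family of at least $(t-(q^2+3)\gamma)M$
sets of size $q$. At most $r=O(\ell N^{q-1})=o(pM)$ of these sets are edges, and there are $e^{O(N)}$
possibilities for the family. A fixed family of $M'$ sets contains at most $r$ edges with probability
at most
\[
(1-p)^{M'}\sum_{j\le r}\frac1{j!}\Big(\frac{pM}{1-p_0}\Big)^j=(1-p)^{M'}e^{o(\Lambda)} .
\]
Since $\gamma$ is arbitrary, $\PP(\tau\ge t)\le e^{-(t-o(1))\Lambda}$. Summing over an arbitrarily
fine finite grid of values of $t$ proves the lemma. \qed

\subsection{Building a frame}\label{app:frame}

We prove Lemma~\ref{lem:frames}. Put $\gamma=\delta/(4q)$ and $\eta=2^{-q}\gamma/(20q)$. Implicit
constants may depend on $q$, $p_0$ and $\delta$.

\emph{Poor vertices.} Call a vertex \emph{poor} if some set of at most $\gamma N$ other vertices meets
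every edge through it. Let $S$ be the number of poor vertices. For $1\le s\le\gamma N$, choose $s$
poor vertices and a witness set for each. Then every $q$-set that contains exactly one of these
vertices and avoids its witness is absent. Since $N=o(d)$,
\begin{equation}\label{eq:poor}
\PP(S\ge s)\le(N2^N)^s(1-p)^{s\binom{\lfloor(1-2\gamma)N\rfloor}{q-1}}\le e^{-(1-\delta/2)sd}.
\end{equation}

\emph{The event $\mathcal E$.} We say that some vertices \emph{complete} a set if together with it
they form an edge. Call a $(q-2)$-set \emph{bad} if some set of at least $\eta N$ other vertices
contains no pair completing it. A \emph{bundle} is a family of $n_0=\lceil\sqrt N\rceil$ distinct
$(q-1)$-sets. Call it \emph{bad} if at least $\eta N$ vertices complete none of its members. Put
$r=4q+4$, and let $\zeta>0$ be small in terms of $q$. Let $\mathcal E$ be the event that all of the
following hold.
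\begin{enumerate}
\item[(E1)] $S\le\eta N$.
\item[(E2)] For any $q$ disjoint sets of size at least $\eta N$, some edge has one vertex in each.
\item[(E3)] There are at most $\zeta N^{q-2}$ bad $(q-2)$-sets.
\item[(E4)] Any collection of bad bundles, no two sharing a member, has at most $\zeta N^{q-1}$
members in total.
\item[(E5)] For every vertex set $X$ with $|X|\ge N/3$, and every family $\mathcal B$ of at most
$2\zeta N^{q-1}$ sets of size $q-1$, there are at least $N^{r-1/4}$ cliques of size $r$ in $X$ that
contain no member of $\mathcal B$.
\end{enumerate}

Each of these fails with probability $e^{-\Omega(\Lambda)}$. For (E1) this follows from
\eqref{eq:poor}. A failure of (E2), (E3) or (E4) is witnessed by the sets or bundles concerned,
together with one vertex set for each bad set or bad bundle. There are $e^{O(N^{q-1/2})}=e^{o(\Lambda)}$
possible witnesses. Each forces $\Omega(N^q)$ distinct edges to be absent, because a $q$-set has only
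boundedly many subsets.

For (E5) we use Janson's inequality \cite[Theorem 2.14]{JLR}. Consider the number of members of a
fixed family of edge sets that lie in $\cG$, and let $\mu$ be its mean. Let $\Delta$ be the sum of the
probabilities that both members are present, over all ordered pairs of members sharing an edge, equal
pairs included. The inequality says that the number is at most $\mu/2$ with probability at most
$e^{-\mu^2/(8\Delta)}$. For fixed $X$ and $\mathcal B$, and $\zeta$ small, there are $\Omega(N^r)$
candidate cliques. Since $p^{\binom rq}\ge N^{-1/8}$,
\[
\mu=\Omega(N^{r-1/8}),\qquad
\frac\Delta{\mu^2}=O\Big(\sum_{j=q}^rN^{-j}p^{-\binom jq}\Big)=O\Big(\frac1{pN^q}\Big).
\]
There are only $e^{o(\Lambda)}$ choices of $X$ and $\mathcal B$. This proves (i). Part (ii) follows
from \eqref{eq:poor} and (E1). For (iii), assume $\mathcal E$ from now on.

\emph{Splitting the vertices.} Let $a$ be a vertex that is not poor. Take a maximal family of disjoint
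$(q-1)$-sets completed by $a$, and call them its \emph{petals}. Their union meets every edge through
$a$, so there are more than $\gamma N/q$ petals. Put each vertex in a set $X$ independently with
probability $\frac12$. By Chernoff's bound, there is an outcome with $|X|\ge N/3$ in which every
vertex that is not poor has at least $20\eta N$ petals inside $X$, and at least $20\eta N$ petals with
exactly one vertex outside $X$. Fix such an $X$.

\emph{Covering most of $X$.} Let $\mathcal B$ consist of the members of a maximal collection as in
(E4), together with all $(q-1)$-sets that contain a bad $(q-2)$-set. Then
$|\mathcal B|\le2\zeta N^{q-1}$. By (E5) and averaging, some clique $K\subset X$ of size $4q+2$ is
extended by at least $N^{7/4}$ pairs to a clique in $X$ containing no member of $\mathcal B$. At least
$\frac12N^{3/4}\ge n_0+1$ of these pairs are mutually disjoint.

Split $K$ as $A_1\cup B\cup\{u,v\}$ and choose $A_0\subset A_1$. Append $n_0+1$ of the disjoint pairs
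to the chain, with $V,V',V''\subset A_0$. Fix a $(q-2)$-set $V''\subset A_0$. It is not bad. The sets
$V''\cup\{a_j\}$ with $2\le j\le n_0+1$ are not in $\mathcal B$, so by maximality they form a bundle
that is not bad. They avoid the last pair appended, so they may be used in all later steps.

Suppose that at least $2\eta N$ vertices of $X$ lie outside the frame. More than $\eta N$ of them
complete a member of the bundle, and among these some pair completes $V''$. This pair satisfies
\eqref{eq:step}, and we append it. Repeating this step gives a frame inside $X$ that misses fewer than
$2\eta N$ vertices of $X$.

\emph{Covering the rest.} Let $A=A_{n-1}$ be the next to last set of the chain, so that
$|X\setminus A|\le3\eta N$. Let $Y$ be the set of vertices outside the frame that are not poor. Each
vertex of $Y$ has a petal inside $A$. Join two vertices of $Y$ if they complete a $(q-2)$-subset of
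$A$. This graph has minimum degree at least $16\eta N$. Indeed, among the petals with one vertex
outside $X$, at most $3\eta N$ meet $X\setminus A$ and at most $\eta N$ contain a poor vertex. By (E2),
applied with $q-2$ disjoint subsets of $A$, any two disjoint subsets of $Y$ of size at least $\eta N$
are joined in this graph.

Take a maximum matching, and suppose that it misses two vertices $y,y'$. All their neighbours are
matched. Among the partners of the neighbours of $y$, and those of $y'$, choose two disjoint sets of
size $\lceil\eta N\rceil$. An edge between these sets produces an augmenting path from $y$ to $y'$. The
path has length three if that edge is in the matching, and length five otherwise. This contradicts
maximality.

So the matching misses at most one vertex of $Y$. Each matched pair satisfies \eqref{eq:step} with
$V,V',V''\subset A$, and we append them all. The resulting frame misses at most $S+1$ vertices. The
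number it misses is even, so it is at most $2\lceil S/2\rceil$. This proves (iii). \qed

\end{document}
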